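# An Exponential Lower Bound for Computing Chebyshev Approximations from the Local Maxima of the Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jing and Fam compute a continuous Chebyshev approximation by a sequence of linear programs, each posed on the local maxima of the current error and confined to a box of adaptively chosen size. We show that this can take exponentially many iterations in the degree, for every analytic function $f$ that is not a polynomial. We use the basis $\sigma,T_1,\dots,T_n$ and vertex solutions of the programs. The number $\sigma$ must lie below an explicit threshold set by the constants of the algorithm; $\sigma=1/13$ suffices for the constants Jing and Fam used. From any sufficiently large constant initial approximation, and for infinitely many $n$, the error stays above a fixed level for $\Omega(1/E_n(f))$ iterations, where $E_n(f)$ is the error of best approximation. The same holds from any fixed polynomial with nonzero mean error if $\sigma$ is small enough, independently of $n$. For a class of starting points the bound is sharp up to a factor $\exp(O(\sqrt n\log^2 n))$. A piecewise polynomial example shows that the algorithm can also converge to a nonoptimal polynomial.

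## 1. Introduction

Let $f$ be real analytic on $[-1,1]$. We study the cost of minimizing $e(A)=\max_{|x|\le1}|F(A,x)-f(x)|$ over $A=(a_0,\dots,a_n)$, where

$$F(A,x)=\sigma a_0+\sum_{j=1}^n a_jT_j(x).\tag{1}$$

The $T_j$ are the Chebyshev polynomials, and $0<\sigma\le1$ is fixed. This basis is orthogonal, with a condition number independent of $n$. The minimum of $e$ is denoted by $E_n(f)$.

Jing and Fam [5] proposed an algorithm for linear and nonlinear problems of this kind. Like Madsen's method [7], it linearizes within a box whose size is adjusted by a ratio test. It uses no grid: each linear program is posed on the local maximum points of the absolute error, which we call *peaks*. Jing and Fam gave a global convergence theorem and proved quadratic convergence in regular cases. They also conjectured convergence from every starting point in polynomial and rational approximation. One may therefore ask whether their theorems can be strengthened to a reasonable bound on the total number of iterations.

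Such bounds are known when the whole error function is linearized. Cartis, Gould and Toint [2] prove them for composite nonsmooth problems, and for (1) the fully linearized method terminates in a number of steps independent of $n$ (Section 4). On the negative side, descent methods can fail on nonsmooth convex functions. The classical examples are due to Demyanov and Malozemov [3] and Wolfe [11]. The work closest to ours is that of Asl and Overton [1]. They show that the gradient method with an Armijo–Wolfe line search fails on $a|x_1|+x_2+\dots+x_n$ when $a$ is large. In these examples the objective is chosen to defeat the method, and the method sees only currently active constraints. We know of no published iteration lower bound for the algorithm of [5], which sees all the peaks.

Our lower bound applies to every nonpolynomial analytic $f$. If $\sigma$ is below an explicit threshold $\sigma^*$, the initial error is nearly constant and the initial box is not too large, then halving the mean initial error takes at least a constant times $e(A_0)/E_n(f)$ iterations (Theorem 1). This holds for infinitely many $n$, and for all large $n$ if $E_n(f)$ decreases regularly. For smaller $\sigma$, still independent of $n$, it is enough that the initial error have nonzero mean (Theorem 2). Thus the algorithm is slowest on the functions that are easiest to approximate. For $\exp(x)$ the lower bound has order $2^n(n+1)!$, although the final convergence is quadratic.

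The constants used in [5] give $\sigma^*=7/88$. Other constants permitted there give $\sigma^*>1$, so that the unscaled Chebyshev basis is covered. We do not settle the case of the unscaled basis together with the constants used in [5].

The reason for the delay is that a nearly constant error has too few well-placed peaks to determine the step. Some nonconstant coefficient then moves by the full radius of the box, and this forces the average radius down to the order of $E_n(f)$. The main work is to prove the statement about peaks for an arbitrary analytic function. We do so by combining linear programming duality with a count of critical points.

Section 2 describes the algorithms covered, and Section 3 proves the lower bound. Section 4 gives the upper bound and discusses the hypotheses. Section 5 contains examples, including one against convergence from every starting point.

## 2. The Algorithm

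We first fix notation. For functions, $\|\cdot\|$ is the maximum norm. We write $\eta=E_n(f)$ and assume $\eta>0$. If $p^*$ is the best approximation, we put $r=p^*-f$.

Let $d\nu=dx/(\pi\sqrt{1-x^2})$. For the error $u=F(A,\cdot)-f$, put

$$e=\|u\|,\qquad c=\int u\,d\nu,\qquad v=e-c,\qquad \hat u_j=2\int uT_j\,d\nu\quad(j\ge1).$$

Since $e-u$ is nonnegative and has mean $v$,

$$|\hat u_j|\le 2v\qquad(j\ge1).\tag{2}$$

We also use $g(t)=u(\cos2\pi t)$ on the circle $\mathbb T=\mathbb R/\mathbb Z$. Because $g$ is analytic and nonconstant, its local extrema are strict and finite in number. The values of $e,c,v$ at $A_k$ are written $e_k,c_k,v_k$.

Fix constants $0<\beta<1$ and $0<\gamma_1<1<\gamma_2$. An iteration starts from $A_k$, with error $u$, and a radius $d_k>0$.

*Step 1.* Determine the set $X_k$ of peaks, that is, of local maximum points of $|u|$ on $[-1,1]$.

*Step 2.* Find an optimal vertex $(H_k,\bar e_k)$ of the following linear program in $H=(h_0,\dots,h_n)$ and $y$:

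$$\min y\quad\text{subject to}\quad \operatorname{sgn}u(x)\,[u(x)+F(H,x)]\le y\quad(x\in X_k),\qquad \|H\|_\infty\le d_k.\tag{3}$$

Put $D_k=e_k-\bar e_k$, and stop if $D_k=0$.

*Step 3.* Choose $A_{k+1}$ and $d_{k+1}>0$ in one of two ways.

- In a *successful* iteration, $A_{k+1}=A_k+H_k$, $\;e_k-e_{k+1}\ge\beta D_k$, and $d_{k+1}\le\gamma_2d_k$.
- In an *unsuccessful* iteration, $\|A_{k+1}-A_k\|_\infty\le d_k$, $\;e_{k+1}\le e_k$, and $d_{k+1}\le\gamma_1d_k$.

Since $F$ is linear in $A$,

$$\bar e_k\le e(A_k+H)\qquad\text{whenever }\|H\|_\infty\le d_k.\tag{4}$$

By convexity, the algorithm therefore stops only at the best approximation.

The algorithm of [5] has this form. It solves (3) by the simplex method, which returns a vertex. It then takes the first step length $t\in\{1,\gamma,\gamma^2,\dots\}$ that reduces $e$ by at least $\beta_1tD_k$. The new radius is $\gamma_2\|H_k\|_\infty$ if $|e(A_k+H_k)-\bar e_k|\le\beta_2D_k$, and $\gamma_1\|H_k\|_\infty$ otherwise. Here $0<\gamma<1$ and $0<\beta_1\le\beta_2\le1-\beta_1$. When the radius test is passed, the full step is accepted, so Step 3 holds with $\beta=1-\beta_2$. We call this the *Jing–Fam rule*.

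In [5] the parameters are also confined to a large region $\Omega$. The coefficients and radii in our proofs are bounded independently of $n$ when $f$, $\sigma$ and the initial data are fixed. A sufficiently large box $\Omega$ therefore has no effect, and we omit it.

The threshold mentioned in the introduction is

$$\sigma^*=\frac{\beta}{4(1-\beta)+2(2-\beta)(\gamma_2-1)/(1-\gamma_1)}.\tag{5}$$

The values $\beta_2=.5$, $\gamma_1=.3$, $\gamma_2=2$ of [5] give $\sigma^*=7/88>1/13$. The values $\beta_2=.05$, $\gamma_1=.3$, $\gamma_2=1.2$ give $\sigma^*=19/16$.

## 3. The Lower Bound Theorem

*Definition 1.* Fix $K\ge1$ and $R>1$. A degree $n$ is *admissible* for $f$ if

$$E_j(f)\le KR^{\,n-j}E_n(f)\qquad\text{for all }j\ge n.$$

Suppose $f$ is analytic and not a polynomial. By Bernstein's theorem, $R^nE_n(f)\to0$ for some $R>1$. Infinitely many terms of this positive sequence are at least as large as all later terms. Hence $f$ has infinitely many admissible degrees, with $K=1$.

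At an admissible degree, every error function satisfies

$$|\hat u_j|\le2E_{j-1}(f)\le2K\eta R^{\,n+1-j}\qquad(j>n).\tag{6}$$

In this section $C$ denotes positive constants that depend only on $K$ and $R$. When a single iteration is considered, we drop the index $k$ and mark the new quantities by a prime.

**LEMMA 1.** *Let $\tau=\min\{1,d/(2v+2\eta)\}$. If $\sigma\max(d,2v+2\eta)\le c$, then*

$$D\ge\sigma d+\min(v,d/2)-3\tau\eta.$$

*Proof.* Let $\bar r=\int r\,d\nu$, and define $H$ by

$$F(H,\cdot)=-\sigma d+\tau[(r-\bar r)-(u-c)].$$

The bracket is a polynomial of degree at most $n$ with mean zero. Thus $h_0=-d$, and (2) gives $|h_j|\le\tau(2\eta+2v)\le d$ for $j\ge1$. The hypothesis says that $\tau c-\sigma d\ge0$. By (4),

$$\bar e\le\|(1-\tau)u+\tau(r-\bar r)+\tau c-\sigma d\|\le e-\sigma d-\tau(v+\eta)+3\tau\eta .$$

Finally, $\tau(v+\eta)\ge\min(v,d/2)$. □

The next lemma says that an error whose maxima are spread around the circle, about $1/n$ apart or closer, cannot have many additional critical points. The argument is in the spirit of the equidistribution theorems of Erdős and Turán [4] and Kadec [6].

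**LEMMA 2.** *There are $\delta\in(0,1/100]$ and $n_1$, depending only on $K$ and $R$, with the following property. Let $n\ge n_1$ be admissible, put $\ell=(1+\delta)/(n+1)$, and let $P$ be a set of local maximum points of $g$. Suppose the arcs $[\zeta-\ell,\zeta]$, $\zeta\in P$, cover $\mathbb T$ except for a set of measure at most $\delta$. Then $g$ has at most $5n/2$ critical points.*

*Proof.* Let $Z$ be the set of critical points. By (6),

$$U(z)=\sum_{j\ge1}j\hat u_j(z^j-z^{-j})$$

is analytic for $1/R<|z|<R$, and $|U(e^{2\pi it})|=|g'(t)|/\pi$. Let $M$ be the maximum of $|U|$ on the unit circle, attained at $e^{2\pi it_0}$. Then $j|\hat u_j|\le M$. Also $\eta\le\frac12(\max g-\min g)\le\pi M/4\le M$. With $q=\sqrt R$, these inequalities and (6) give

$$|U(z)|\le2M\sum_{j=1}^nq^j+4KM\sum_{j>n}jq^{2n+2-j}\le CnMq^n\qquad(|z|=q^{\pm1}).\tag{7}$$

Let $G$ be the Green function of the annulus $1/q<|z|<q$, normalized to have the singularity $-\log|z-w|$. Put $\phi(t)=2G(1,e^{2\pi it})/\log q$. This function is positive, is smooth except at $0$, and tends to $+\infty$ there. The Green potential of the uniform probability measure on the unit circle is $\frac12(\log q-|\log|z||)$. Hence $\int_{\mathbb T}\phi=1$.

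The function $\log|U(z)|+\sum_{\zeta\in Z}G(z,e^{2\pi i\zeta})$ is subharmonic in the annulus. The maximum principle at $e^{2\pi it_0}$, together with (7), yields

$$\sum_{\zeta\in Z}\phi(\zeta-t_0)\le2n+C\log n\qquad(n\ge2).\tag{8}$$

Let $b=\min\phi>0$. Choose $J>0$ so large that

$$\psi(t)=\min\{\phi(t-t_0)-b,\,J\}$$

has integral $I\ge1-1.1b$. The function $\psi$ is nonnegative and has a Lipschitz constant $L$. The numbers $b,J,L$ depend only on $R$. Choose $\delta\le1/100$ with $\delta(J+1)\le b/10$.

For $t\in[\zeta-\ell,\zeta]$ we have $\psi(\zeta)\ge\max\{\psi(t)-L\ell,0\}$. The covering hypothesis therefore gives $\ell\sum_P\psi\ge I-\delta J-L\ell$. Since $I\le1$ and $\psi\ge0$, it follows that

$$\sum_P\psi\ge n(I-\delta J-\delta)-L\ge n(1-1.2b)-L.$$

On the arc from each point of $P$ to the next, choose a point where $g$ is smallest. These points form a set $Q\subset Z\setminus P$. Pairing each point of $P$ with the following point of $Q$ gives $\sum_Q\psi\ge\sum_P\psi-L$. Now (8) implies

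$$b|Z|+2n(1-1.2b)-3L\le2n+C\log n.$$

Hence $|Z|\le2.4n+C\log n$, which proves the lemma. □

We shall use two classical facts. The first is Selberg's minorant [9, Chapter 1]: for $0<\ell<1$ there is a real trigonometric polynomial $S$ of degree at most $n$ with

$$S\le\mathbf 1_{[0,\ell]},\qquad\int_{\mathbb T}S=\ell-\frac1{n+1}.\tag{9}$$

The second is Bernstein's inequality in $L^1$ [12, Chapter X]: every trigonometric polynomial $p$ of degree at most $n$ satisfies $\int_{\mathbb T}|p'|\le2\pi n\int_{\mathbb T}|p|$.

**LEMMA 3.** *There are $\varepsilon>0$ and $n_0$, depending only on $K$ and $R$, with the following property. If $n\ge n_0$ is admissible and $\max(v,D,\eta)\le\varepsilon e$, then every optimal vertex of (3) has $|h_j|=d$ for some $j\ge1$.*

*Proof.* Take $\delta$ and $\ell$ from Lemma 2, and let $\varepsilon\le\delta^2/24$. One further restriction on $\varepsilon$ is imposed at the end. Suppose that $|h_j|<d$ for all $j\ge1$.

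At least $n+2$ constraints are active at a vertex, and here at most one of them is a bound on $H$. There are therefore at least $n+1$ peaks. Consequently,

$$|g|\text{ has at least }2n\text{ local maximum points on }\mathbb T.\tag{10}$$

We next show that the peaks carry a nearly positive quadrature formula. By linear programming duality there are weights $w_x\ge0$ on the peaks, with sum 1, having the following property. If $\mu$ is the measure with mass $w_x\operatorname{sgn}u(x)$ at $x$, then $H$ minimizes $\int[u+F(H,\cdot)]\,d\mu$ over the box, and the minimum is $\bar e$. Comparison with $H=0$ gives

$$\sum_xw_x|u(x)|=\int u\,d\mu\ge\bar e\ge(1-\varepsilon)e.\tag{11}$$

Since $|h_j|<d$, we have $\int T_j\,d\mu=0$ for $1\le j\le n$. Thus $\int p\,d\mu=m\int p\,d\nu$ for every polynomial $p$ of degree at most $n$, where $m=\int d\mu\in[-1,1]$. Taking $p=u-r$, we get $\int u\,d\mu\le mc+2\eta$. Since $0<c\le e$, (11) shows that $m\ge1-3\varepsilon\ge1/2$.

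The peaks with $u<0$ have total weight $(1-m)/2\le3\varepsilon/2$. By (11), those with $|u|<e/2$ have total weight at most $2\varepsilon$. Transfer $\mu$ to an even measure $\tilde\mu$ on $\mathbb T$ by dividing each mass equally among its preimages. Let $P$ be the set of local maximum points of $g$ at which $g\ge e/2$. Then $\tilde\mu$ is nonnegative on $P$, and $|\tilde\mu|(\mathbb T\setminus P)\le4\varepsilon$. Moreover, $\int p\,d\tilde\mu=m\int_{\mathbb T}p$ for all trigonometric polynomials $p$ of degree at most $n$.

Let $S$ be as in (9). Then $\int S=\delta/(n+1)$ and $\int|S|\le\ell+1/(n+1)\le3/(n+1)$. If $t$ lies in none of the arcs $[\zeta-\ell,\zeta]$, $\zeta\in P$, then $S(\zeta-t)\le0$ for all $\zeta\in P$. For such $t$,

$$\frac{m\delta}{n+1}=\int S(s-t)\,d\tilde\mu(s)\le\int_{\mathbb T\setminus P}|S(s-t)|\,d|\tilde\mu|(s).$$

The right side has integral at most $12\varepsilon/(n+1)$ with respect to $t$. The uncovered set therefore has measure at most $24\varepsilon/\delta\le\delta$. By Lemma 2, $g$ has at most $5n/2$ critical points.

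We now count these points from below. The covering gives $|P|\ge(1-\delta)/\ell\ge.98n$. Form the set $Q$ of intermediate minima as in Lemma 2, so that $|Q|=|P|$. If $g<0$ at a point of $Q$, the variation of $g$ on the corresponding arc is at least $e$.

To bound the total variation, let $g_1$ be the Fourier partial sum of $g$ of degree $n$. By (6), $\|g-g_1\|\le C\eta$ and $\|g'-g_1'\|\le Cn\eta$. Since $\int|e-g|=v$, Bernstein's inequality applied to $e-g_1$ gives

$$\int_{\mathbb T}|g'|\le Cn(v+\eta)\le2C\varepsilon ne.$$

Choose $\varepsilon$ so that $2C\varepsilon\le.08$. Then $g\ge0$ at no fewer than $.9n$ points of $Q$. These are strict local minima of $|g|$, so they are distinct from the points in (10). Thus $g$ has at least $2.9n$ critical points, a contradiction. □

We turn to the sequence of iterates. Since $a_0$ changes by at most $d$, every iteration satisfies

$$c'\ge c-\sigma d,\qquad v'\le v+\sigma d-(e-e').\tag{12}$$

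Splitting the decrease in this way, and summing over the iterations, is the idea of [1, Theorem 2]. We add a term for the radius and use Lemma 3 to control it.

**LEMMA 4.** *Let $0<\sigma_1\le1$ and $\sigma_1<\sigma^*$. There are $\alpha>1$, $\lambda>0$ and $0<\kappa\le1/4$, depending only on $\sigma_1,K,R,\beta,\gamma_1,\gamma_2$, with the following property. Let $\sigma\le\sigma_1$, let $n\ge n_0$ be admissible, and put $W=v+\alpha\sigma d$. If $\max(W,\eta)\le\kappa c$, then*

$$W'\le W-\lambda\sigma d+6\tau\eta,\tag{13}$$

*where $\tau$ is as in Lemma 1.*

*Proof.* Put

$$\chi(\sigma)=\frac{\beta/\sigma-4(1-\beta)}{2(2-\beta)}.$$

The condition $\sigma_1<\sigma^*$ is equivalent to $\chi(\sigma_1)>(\gamma_2-1)/(1-\gamma_1)$. We can therefore choose $\alpha>1/(1-\gamma_1)$ so that

$$\lambda=\min\{\alpha(1-\gamma_1)-1,\ \chi(\sigma_1)-\alpha(\gamma_2-1)\}>0.$$

Let $\kappa=\min(\beta\varepsilon,1/4)$. For an unsuccessful iteration, (13) follows at once from (12) and $d'\le\gamma_1d$.

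For a successful iteration, (12) and $v'\ge0$ give $\beta D\le v+\sigma d\le W$. Hence $\max(v,D,\eta)\le\varepsilon e$. By Lemma 3, some coefficient $\hat u_j$ changes by $\pm d$, so (2) yields

$$d\le2(v+v').\tag{14}$$

Lemma 1 also applies, since $\kappa\le1/4$. With $\omega=\min(v,d/2)$, it gives

$$v'\le v+(1-\beta)\sigma d-\beta\omega+3\tau\eta.\tag{15}$$

If $\omega=v$, then (14) and (15) imply

$$d/2\le(2-\beta)\omega+(1-\beta)\sigma d+3\tau\eta.$$

This inequality is trivially true if $\omega=d/2$. Substituting the resulting lower bound for $\omega$ in (15), we obtain $v'\le v-\chi(\sigma)\sigma d+6\tau\eta$. Since $\chi(\sigma)\ge\chi(\sigma_1)$ and $d'\le\gamma_2d$, (13) follows. □

**THEOREM 1.** *Let $0<\sigma_1\le1$ and $\sigma_1<\sigma^*$. There is $\theta\in(0,1)$, depending only on $\sigma_1,K,R,\beta,\gamma_1,\gamma_2$, with the following property. Suppose that $\sigma\le\sigma_1$, that $n\ge n_0$ is admissible for $f$, and that*

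$$e_0-|c_0|+\sigma d_0\le\theta|c_0|.\tag{16}$$

*Then every sequence generated by Steps 1–3 satisfies*

$$e_k\ge\frac{|c_0|}2\qquad\text{for all }k\le\frac{\theta|c_0|}{E_n(f)}.$$

*Proof.* After changing the signs of $f$ and the $A_k$ if necessary, we have $c_0>0$. Define $\theta$ by $(\alpha+6)\theta=\frac12\min(\kappa,\lambda)$. We may assume $\eta\le\theta c_0$, since otherwise only $k=0$ is in question.

We prove by induction that $W_k\le\kappa c_0/2$ and $c_k\ge c_0/2$ for $k\le\theta c_0/\eta$. By (16), $W_0\le\alpha\theta c_0$, which settles $k=0$. If both inequalities hold at all indices below $k$, then Lemma 4 applies at those indices. Summing (13), we get

$$W_k+\lambda\sigma\sum_{i<k}d_i\le W_0+6k\eta\le\tfrac12\min(\kappa,\lambda)\,c_0.$$

Thus $W_k\le\kappa c_0/2$, and (12) gives $c_k\ge c_0-\sigma\sum_{i<k}d_i\ge c_0/2$. The theorem follows because $e_k\ge c_k$. □

When $\sigma$ is small, the initial error need not be nearly constant.

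**THEOREM 2.** *Let $\theta$ be the constant of Theorem 1 for $\sigma_1=\min(1,\sigma^*/2)$. For every $B\ge1$ there is $\sigma_0>0$, depending only on $B,K,R,\beta,\gamma_1,\gamma_2$, with the following property. If $\sigma\le\sigma_0$, $n\ge n_0$ is admissible for $f$, and $e_0+d_0\le B|c_0|$, then every sequence generated by Steps 1–3 satisfies*

$$e_k\ge\frac{|c_0|}4\qquad\text{for all }k\le\frac{\theta|c_0|}{3E_n(f)}.$$

*Proof.* By a change of sign and scale we may take $c_0=1$. We may also assume $3\eta\le\theta$. Put

$$a=\frac{\beta\theta}{8\gamma_2},\qquad M=\exp\frac{B+1}a,\qquad\sigma_0=\min\Big\{\sigma_1,\ \frac\theta{4M},\ \frac{a(1-\gamma_1)}{(2B+3)M}\Big\},$$

and let $Y_k=v_k+a\log(1+d_k)$. Then $Y_0\le B$. We claim that

$$Y_k\le B+1,\qquad c_k\ge1/2,\tag{17}$$

provided that $k\le\theta/(3\eta)$ and $v_i>\theta/4$ for all $i<k$.

Assume (17) at the indices below $k$, and consider the iteration at one of them. There $1+d\le M$ and $2v+2\eta\le2B+4\le M$. Since $\sigma M\le1/4\le c$, Lemma 1 applies. Put $z=d/(1+d)\ge d/M$, and note that $\min(v,d/2)\ge\theta z/4$.

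If the iteration is successful, then $v'-v\le\sigma d-2a\gamma_2z+3\eta$, while $\log(1+d)$ increases by at most $(\gamma_2-1)z$. If it is unsuccessful, then $v'-v\le\sigma d$, while $\log(1+d)$ decreases by at least $(1-\gamma_1)z$. In both cases

$$Y'-Y\le\sigma d-a(1-\gamma_1)z+3\eta\le-(2B+2)\sigma d+3\eta.$$

Summation gives $Y_k+(2B+2)\sigma\sum_{i<k}d_i\le B+1$. With (12), this proves (17).

If $v_k>\theta/4$ throughout the stated range, the theorem follows from (17). Otherwise let $k$ be the first index with $v_k\le\theta/4$. Then (17) holds up to and including $k$, and $v_k+\sigma d_k\le\theta/2\le\theta c_k$. Theorem 1, started at $A_k$, keeps the error at least $1/4$ for the next $\lfloor\theta/(2\eta)\rfloor$ iterations. □

**COROLLARY 1.** *Let $f$ be analytic on $[-1,1]$ and not a polynomial. Fix $\sigma\in(0,1]$, an initial polynomial $p_0$ and an initial radius $d_0$, all independent of $n$. Suppose that either*

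*(a) $\sigma<\sigma^*$ and $p_0$ is a constant of sufficiently large modulus, or*

*(b) $\int(p_0-f)\,d\nu\ne0$ and $\sigma$ is sufficiently small.*

*Then there is $b>0$ such that, for infinitely many $n$, every sequence generated by Steps 1–3 has $e_k\ge b$ for all $k\le b/E_n(f)$. This number of iterations grows at least exponentially with $n$.*

*Proof.* Choose $R$ as after Definition 1, and use all large admissible degrees. In case (a), $e_0-|c_0|\le2\|f\|$ and $|c_0|\ge|p_0|-\|f\|$, so (16) holds. In case (b), apply Theorem 2. □

## 4. Discussion

We first show that Theorem 1 cannot be improved by any exponential factor. In this section $C$, and the meaning of "large $n$", may also depend on $\sigma$ and on the constants of the algorithm.

**LEMMA 5.** *Let $n$ be admissible and large, and suppose that $v\le C_1\eta$. Then on every arc of length $n^{-3}$ the oscillation of $g$ is at least*

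$$\xi=\eta\exp(-C\sqrt n\log^2n),$$

*where $C$ also depends on $C_1$.*

*Proof.* Let $t_1$ be the midpoint of the arc, and put $q=\sqrt R$. The function

$$\Phi(z)=c-g(t_1)+\tfrac12\sum_{j\ge1}\hat u_j(z^j+z^{-j})$$

satisfies $\Phi(e^{2\pi it})=g(t)-g(t_1)$ and $\Phi(1/z)=\Phi(z)$. By (2) and (6),

$$|z^{-n}\Phi(z)|\le Cn\eta\qquad(1\le|z|\le q).\tag{18}$$

We have $\eta\le\sum_{j>n}|\hat u_j|$. By (6), the terms after a bounded number of initial ones sum to at most $\eta/2$. Hence $|\hat u_j|\ge\eta/C$ for some $j>n$. Cauchy's estimate then gives a point on $|z|=\sqrt q$ at which $|z^{-n}\Phi(z)|\ge\eta/C$.

Seen from that point, the arc $\{e^{2\pi it}:|t-t_1|\le n^{-1/2}\}$ has harmonic measure at least $n^{-1/2}/C$ in the annulus $1<|z|<q$. Since $\log|z^{-n}\Phi|$ is at most its boundary average with respect to harmonic measure (the two-constants theorem [10]), (18) gives

$$\max_{|t-t_1|\le n^{-1/2}}|g(t)-g(t_1)|\ge\eta\exp(-C\sqrt n\log n).\tag{19}$$

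For large $n$, the function

$$\Psi(w)=g\big(t_1+n^{-3}(w+w^{-1})/4\big)-g(t_1)$$

is analytic on $1\le|w|\le8n^{5/2}$. On the inner circle, $|\Psi|$ is at most the oscillation to be estimated. On the outer circle, (18) and the symmetry of $\Phi$ give $|\Psi|\le\eta\exp(C\sqrt n)$. The circle $|w|=4n^{5/2}$ corresponds to an ellipse enclosing the interval in (19), so the maximum of $|\Psi|$ on it is at least the right side of (19). In Hadamard's three-circles inequality the inner circle has the exponent $\log2/\log(8n^{5/2})\ge1/(C\log n)$. The lemma follows. □

**THEOREM 3.** *Let $\sigma<\sigma^*$, and let $n$ be admissible and large. Apply the Jing–Fam rule with $d_0=E_n(f)$, starting from $p^*$ plus a constant chosen so that $c_0\ge n^2E_n(f)$. Then the first index $N$ with $e_N<c_0/2$ satisfies*

$$\frac{\theta c_0}{E_n(f)}\le N\le\exp(C\sqrt n\log^2n)\,\frac{c_0}{E_n(f)},$$

*where $\theta$ is the constant of Theorem 1 for $\sigma_1=\sigma$.*

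*Proof.* We have $v_0\le2\eta$. Thus (16) holds for large $n$, and the lower bound follows.

We next show that $W_k\le C_1\eta$ for $k<N$, where

$$C_1=\max\{2+\alpha,\ 3/(\lambda\sigma)+6\alpha/\lambda+6\}.$$

This is true for $k=0$. If it holds at some $k<N$, then $c_k\ge(n^2/2-C_1)\eta$, so Lemma 4 applies for large $n$. Since $\tau\le\min\{1,d_k/(2v_k)\}$, (13) gives $W_{k+1}\le W_k$ unless both $\lambda\sigma d_k<6\eta$ and $\lambda\sigma v_k<3\eta$. In that case $W_{k+1}\le W_k+6\eta\le C_1\eta$ as well.

Consider an iteration with $k<N$. By (2), (6) and the bound on $W_k$, both $\|u-c\|$ and $\|F(H,\cdot)\|$ are at most $Cn\eta$. Hence $u$ and $u+F(H,\cdot)$ are positive for large $n$. All signs in (3) are then positive, so $h_0=-d$ and $D\ge\sigma d$. In particular, the radius is multiplied by exactly $\gamma_1$ or $\gamma_2$.

We claim that the iteration is successful if $d\le d_*=\xi/(2n)$. The function $h(t)=F(H,\cos2\pi t)$ has oscillation at most $2nd\le\xi$, and $|h'|\le2\pi n^2d$. From any point $t$, move in a direction of increasing $g$ until a local maximum point $\zeta$ is reached. By (3), $(g+h)(\zeta)\le\bar e$.

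If the distance travelled is at least $n^{-3}$, then Lemma 5 gives $(g+h)(t)\le(g+h)(\zeta)$. Otherwise $(g+h)(t)\le(g+h)(\zeta)+2\pi d/n$. Thus, for large $n$,

$$0\le e(A+H)-\bar e\le2\pi d/n\le\beta_2D,$$

which proves the claim.

Since $d_0\ge d_*$, it follows that $d_k\ge\gamma_1d_*$ for $k\le N$. Suppose that $s$ of the first $k\le N$ iterations are successful. Each of these reduces $e$ by at least $\beta\sigma\gamma_1d_*$, so $s\le Cc_0/d_*$. Also $\gamma_1d_*\le d_k=\eta\gamma_2^{s}\gamma_1^{k-s}$, so $k-s\le C(s+1+\log(\eta/d_*))$. These two estimates give the upper bound. □

We close this section with four remarks on the hypotheses.

*The restriction to peaks causes the delay.* Suppose (3) is replaced by minimization of $\|u+F(H,\cdot)\|$ over the box. Under the Jing–Fam rule every iteration is then successful. By convexity, it either reaches the minimizer or multiplies the radius by $\gamma_2$. The box contains the minimizer once $d\ge4e_0/\sigma$. Hence at most $2+\max\{0,\log_{\gamma_2}(4e_0/(\sigma d_0))\}$ iterations are needed, whatever the degree.

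*Other small point sets do no better.* Jing and Fam also allow $X_k$ to be any finite set containing the global maximum points of $|u|$, with $u\ne0$ on the set. If these sets have at most $n$ points, the conclusion of Lemma 3 follows just by counting active constraints. That lemma is the only place where Theorems 1 and 2 use analyticity or admissibility. For such sets, both theorems therefore hold for every continuous $f$ and every $n$ with $E_n(f)>0$.

*The scaling can come from the interval.* Theorems 1 and 2 remain valid if each $T_j$ in (1) is multiplied by a factor $s_j\ge1$. The step in Lemma 1 stays feasible, and Lemma 3 and (14) are unchanged. With the constants of [5], Theorem 1 thus covers the monic Chebyshev basis $1$, $2(L/2)^jT_j(x/L)$ of any interval $[-L,L]$ with $L\ge13$.

*The vertex condition matters.* Let $f=T_{n+1}$, and start from a large positive constant. The peaks correspond to $n+1$ equally spaced points of $\mathbb T$, and the average of $F(H,\cdot)$ over these points is $\sigma h_0$. Hence $H=(-d,0,\dots,0)$ is optimal in (3). An algorithm that always selects this solution enlarges its radius geometrically as long as the error remains positive. When (3) has a unique solution, the vertex condition holds automatically.

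## 5. Examples

*Example 1.* Let $f(x)=\exp(x)$. The classical estimate for functions with a positive $(n+1)$st derivative [8] gives

$$\exp(-1)\le2^n(n+1)!\,E_n(f)\le\exp(1).$$

Every degree is therefore admissible, with $K=\exp(2)$ and $R=2$. Under either hypothesis of Corollary 1, the error stays above a fixed level for $\Omega(2^n(n+1)!)$ iterations, for all large $n$. Case (b) includes the start $A_0=0$.

By Rolle's theorem, $r'$ has at most $n$ zeros, counted with multiplicity. Thus $r$ has exactly $n+2$ extremal points, with $r''\ne0$ at the interior ones and $r'\ne0$ at the endpoints. The quadratic convergence theorem [5, Theorem 5] applies to this same problem.

*Example 2.* Jing and Fam test their algorithm on the gamma function over $[2,3]$. This corresponds to $f(x)=\Gamma((5+x)/2)$, whose nearest singularity is a simple pole at $x=-5$. Subtracting $2/(5+x)$ shows that $|\hat f_j|$ is asymptotic to a positive multiple of $\rho^{-j}$, where $\rho=5+\sqrt{24}=9.89\ldots$. Since

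$$\tfrac12|\hat f_{n+1}|\le E_n(f)\le\sum_{j>n}|\hat f_j|,$$

all degrees are admissible for $R=\rho$ and a suitable $K$. In the basis (1), and under either hypothesis of Corollary 1, the algorithm needs $\Omega(\rho^n)$ iterations. In the setting of Theorem 3 with $c_0$ fixed, $N^{1/n}\to\rho$.

*Example 3.* The class treated in [5] includes piecewise analytic functions, and for these the delay can be infinite. The following example adapts [1]. Use the Jing–Fam rule with any permitted constants, and let

$$F(A,x)=\sigma a_0+a_1x,\qquad\sigma\le\beta_1/4,\qquad f(x)=\max(0,x-\tfrac12)^2.$$

The best approximation has slope $1/8$, error less than $1/8$, and extremal points $-1$, $9/16$ and $1$. It is regular in the sense of [5].

Put $V=\max_{|x|\le1}(a_1x-f(x))$, so that $|a_1|/2\le V\le|a_1|$. Let $\mathcal G$ be the countable additive group generated by the numbers $d_0\gamma^i\gamma_1^j\gamma_2^l$ with integers $i,j,l\ge0$. Start with $\sigma a_0\ge4$, $|a_1|\le1$ and $a_1\notin\mathcal G$. We show that every iterate satisfies

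$$V\le1,\qquad\sigma a_0-V\ge3,\qquad a_1\notin\mathcal G.\tag{20}$$

Under (20), the error is positive and concave, $e=\sigma a_0+V$, and there is exactly one peak. It lies at $-1$ if $a_1<0$, and in $[\frac12,1]$ if $a_1>0$. The unique solution of (3) is $H=-d(1,\operatorname{sgn}a_1)$, and $D\ge d/2$. The derivative of $e$ along $H$ is $-D$, so the line search terminates, with a step of size $s=td\in\mathcal G$.

The acceptance test and the inequality $e'\ge\sigma a_0-\sigma s+V'$ give

$$V'\le V+\sigma s-\beta_1s/2\le V-\sigma s.$$

This preserves (20) and shows that $\sigma\sum_ks_k\le1$. The iterates therefore converge, and their limit has error at least 3. Since $e$ is convex, the limit is not stationary.

Each iterate here has finitely many peaks, as [5] assumes. Jing and Fam also advise avoiding parameter vectors at which the error is constant on an interval, which happens here when $a_1=0$. The example shows that it is not enough for the iterates themselves to avoid such vectors. In particular, the conjectured convergence from every initial approximation fails for piecewise analytic $f$, already for polynomials of degree one.
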